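# The K-Norm Gradient Mechanism and the Cut Locus: When the Private Mean Shape Is a Principal Component

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-norm gradient mechanism (KNG) sanitizes a Fréchet mean by favoring points where the variance functional has a small gradient. On a manifold, its utility guarantee requires the output to be confined to a public ball containing the data. We determine what KNG releases without such a ball, on every compact simply connected symmetric space. For $n$ observations with spread $s$, its mass splits between the mean and finitely many submanifolds of the cut locus. The odds of each against the mean are at least of order $s^a/(s+1/n)^\ell$, and generically of exactly this order, for two geometric integers $a$ and $\ell$. Among irreducible spaces, concentrating a large sample sends the failure probability to zero only on spheres. Apart from five borderline spaces, it sends it to one on all the others. On Kendall's shape space with at least five landmarks, the release is generically a robust principal component of the data, at maximal distance from the mean shape. We find its limit law and give an explicit finite-sample bound.

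## 1 Introduction

A sanitized mean shape should resemble the shapes it summarizes. With this aim, Soto et al. (2022) extended KNG to Riemannian manifolds and applied it to outlines of the corpus callosum. They proved that its error is of order $1/n$ when it is restricted to a small ball containing the data. That ball must be public, since pure differential privacy does not allow the support of the output to depend on the data. In shape analysis, this amounts to knowing the mean shape approximately in advance.

On a compact manifold the restriction looks dispensable. The gradient is bounded, so KNG on the whole space can be made private for all datasets. Moreover, the samplers described by Soto et al. start at the mean and have no step that enforces the ball. We ask what this unrestricted mechanism releases.

The closest earlier work is by Reimherr and Awan (2019), who introduced KNG and found its limit law for strongly convex objectives. They warned, without quantifying the effect, that local minima and saddle points could attract it. A known ball also underlies the mechanisms of Reimherr et al. (2021) and Jiang et al. (2026), and the use of KNG for shape regression by Kulkarni and Soto (2025). The effect of the cut locus on the Hessian at a Fréchet mean is studied by Hotz et al. (2024). We know of no previous analysis of the mass that KNG assigns to the other critical points. Our contributions are the following.

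1. On every compact simply connected symmetric space, we find the order of that mass, uniformly in the sample size and the spread (Theorem 1), and the exact limit law (Theorem 2). The results hold for any smooth function of squared distance with positive derivative, so changing the loss within this class does not help.
2. We classify the irreducible spaces (Theorem 3). Spheres are the only ones on which concentrating a large sample makes KNG reliable.
3. On Kendall's space of $k$ landmarks, the odds of failure are generically of order $s^2/(s+1/n)^{2k-6}$. We identify the released shape, and we show with explicit constants that failure can be nearly certain for 409 shapes with 50 landmarks (Theorem 4).

## 2 Background

### 2.1 Differential geometry

Let $\mathcal M=G/K$ be a compact simply connected symmetric space of dimension $d$, with distance $\rho$ and volume $\mu$. Here $G$ is the identity component of the isometry group and $K$ is the stabilizer of a point $p$. Write $K_q$ for the stabilizer of $q$ in $K$, and put $f=\frac12\rho(p,\cdot)^2$. As $\gamma:[0,1]\to\mathcal M$ ranges over the minimal geodesics from $p$ to $q$, set
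$$S_q=\{\gamma'(0)\}\subset T_p\mathcal M,\qquad V_q=\{-\gamma'(1)\}\subset T_q\mathcal M .$$
Following Grove and Shiohama (1977), call $q$ *critical* if $0$ lies in the convex hull of $V_q$. Equivalently, $f$ has no positive directional derivative at $q$. To a critical orbit $P=Kq$ we attach the integers
$$\ell=\dim P,\qquad a=\dim\operatorname{span}V_q .$$

Fix a maximal abelian subspace $\mathfrak a\subset T_p\mathcal M$, with restricted roots $\alpha$ of multiplicity $m_\alpha$. The Jacobi operator of $H\in\mathfrak a$ has eigenvalues $0$ and $\alpha(H)^2$. The *alcove* is $\mathcal A=\{H:0\le\alpha(H)\le\pi\text{ for all }\alpha>0\}$. We use four classical facts.

- **(G1)** Each $K$-orbit contains $\exp_pH$ for exactly one $H\in\mathcal A$, and has dimension $\sum_{\alpha>0,\ \alpha(H)\notin\pi\mathbb Z}m_\alpha$. A geodesic from $p$ is minimal on $[0,1]$ exactly when its initial velocity lies in $K\mathcal A$. Every point of a maximal flat torus through $p$ is joined to $p$ by a minimal geodesic inside that torus (Crittenden, 1962; Sakai, 1977; Helgason, 1978, Ch. VII).
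- **(G2)** If $T$ is a maximal flat torus through $p$ and $q$, then $T_qT$ is normal to $Kq$. It meets every orbit of the identity component of $K_q$ in the normal space (Palais and Terng, 1987).
- **(G3)** The cut locus of $p$ is the closure of the set where $f$ is not differentiable (Bishop, 1977). It lies in a finite union of smooth images of compact manifolds of dimension at most $d-2$ (Helgason, 1978, §VII.3).
- **(G4)** Let $\mathcal M$ be irreducible with highest root $\delta$, and put $H_0=\pi\delta/|\delta|^2$. The injectivity radius is $|H_0|$. The points $p$ and $\exp_pH_0$ are antipodal on a totally geodesic round sphere of dimension $m_\delta+1$ (Helgason, 1978, §VII.11).

### 2.2 Differential privacy

A mechanism is $\epsilon$-differentially private if replacing one record changes the probability of any event by a factor of at most $e^\epsilon$. Let $\varphi$ be smooth, with $\varphi'>0$ on the range of $f$. For $D=\{x_1,\dots,x_n\}$ define
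$$F(x)=\frac1n\sum_{i=1}^n\varphi\big(\tfrac12\rho(x,x_i)^2\big).$$
When $\varphi(t)=t$, its minimizer $\bar x$ is the Fréchet mean. Unrestricted KNG releases a draw from
$$\Pi(E)=\frac{W(E)}{W(\mathcal M)},\qquad W(E)=\int_E e^{-\|\nabla F\|/\sigma}\,d\mu .$$
If each summand is $L_\varphi$-Lipschitz, replacing a record changes $\nabla F$ by at most $2L_\varphi/n$. Hence $\sigma=4L_\varphi/(n\epsilon)$ gives $\epsilon$-differential privacy (Soto et al., 2022, Theorem 1). We allow $\sigma=\sigma_0/n$ for any fixed $\sigma_0>0$.

## 3 Theory of the unrestricted mechanism

**Assumption 1.** The data are $x_i=\exp_p(sZ_i)$, where the $Z_i$ are independent copies of a vector $Z$ with a bounded density supported in the unit ball of $T_p\mathcal M$.

The mechanism is not told $p$ or $s$. Below, $c$, $C$ and the constants in $\asymp$ are positive, nonrandom and independent of $n$ and $s$.

For a critical point $q\ne p$, define the *dispersion of the data towards $q$* by
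$$h(q)=\min_{y\in T_p\mathcal M}\ \mathbb E\max_{v\in S_q}\langle v,Z-y\rangle .\tag{1}$$
Call the law of $Z$ *nondegenerate* if $h$ is a Morse function on every critical orbit other than $\{p\}$. Lemma 3 shows that this condition is generic.

We need three lemmas, which are proved in the Supplemental material. The first is an elementary consequence of (G1)–(G3).

**Lemma 1.** *There are finitely many critical orbits. Let $q\neq p$ be critical. Split the normal space of $Kq$ at $q$ orthogonally as $A\oplus B$, with $A=\operatorname{span}V_q$, and put $N(u)=\max_{v\in V_q}\langle v,u\rangle$ for $u\in A$. Then $N(u)\ge c|u|$, and for small $u\in A$ and $b\in B$,*
$$f(\exp_q(u+b))=f(q)-N(u)+\tfrac12|u|^2+\tfrac12|b|^2.\tag{2}$$
*The function $N$ is analytic outside a closed $K_q$-invariant cone $\mathcal C$ of Hausdorff codimension at least two. With $d_{\mathcal C}$ the distance to $\mathcal C$, on bounded sets we have*
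$$|\nabla^2N|\le C/d_{\mathcal C},\qquad|\nabla^3N|\le C/d_{\mathcal C}^5,\qquad\operatorname{vol}\{d_{\mathcal C}\le t\}\le Ct^2 .$$

Cover $P=Kq$ by finitely many compact charts $\xi\mapsto\kappa_\xi q$, with $\kappa_\xi\in K$ smooth in $\xi$. For small $\eta$, the points $x=\kappa_\xi\exp_q(u+b)$ with $|u|,|b|\le\eta$ form a *tube* around $P$. Formula (2) holds for every $\xi$, and changes of chart act on $(u,b)$ through $K_q$.

Let $t_z\in G$ be the transvection generated by $z\in T_p\mathcal M$, so that $\frac12\rho(x,\exp_p(sz))^2=f(t_{-sz}x)$. The normal coordinates of $t_{-sz}x$ have the form $(u-sU,\ b-sU')$, with $U$ and $U'$ smooth in $(x,s,z)$. At $s=0$ and $x=\kappa_\xi q$ we have $U=L_\xi z:=L\kappa_\xi^{-1}z$. Here $Lz$ is the $A$-component at $q$ of the Killing field generated by $z$.

A Killing field has constant inner product with the velocity of a geodesic. So every minimal geodesic $\gamma$ from $p$ to $q$ satisfies $\langle Lz,\gamma'(1)\rangle=\langle z,\gamma'(0)\rangle$. Also $L\gamma'(0)=\gamma'(1)$. Hence $L$ maps $\operatorname{span}S_q$ isometrically onto $A$ and vanishes on its orthogonal complement. With $Q(\xi,w)=\mathbb E\,N(w-L_\xi Z)$, it follows that
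$$N(-L_\xi z)=\max_{v\in S_{\kappa_\xi q}}\langle v,z\rangle,\qquad h(\kappa_\xi q)=\min_{w\in A}Q(\xi,w).\tag{3}$$

The *core* of the tube is the part where $u=sw$ with $|w|\le R$. Put $\theta=(\xi,w,b)$ and $\zeta=w-U$. On the core, (2) gives
$$f(t_{-sz}x)=f(q)+\tfrac12|b|^2+s\Big[-N(\zeta)-\langle b,U'\rangle+\tfrac s2\big(|\zeta|^2+|U'|^2\big)\Big].$$
Consequently
$$F=\varphi\big(f(q)+\tfrac12|b|^2\big)+\frac sn\sum_{i=1}^n\psi(\theta,s,Z_i),\tag{4}$$
where $\psi$ is a smooth function of $(\theta,s,z,N(\zeta))$, including at $s=0$. Let $\Psi=\mathbb E\psi$ and $\beta=\varphi'(f(q))$. When $s=0$ and $b=0$, we have $\Psi=-\beta Q$.

Each observation puts a singularity of $\nabla F$ in the core. The next lemma removes them all, with an error no larger than the scale $1/n$ of the mechanism.

**Lemma 2.** *Fix a small $\eta$ and any $R$, and let $\tau=n^{-2/3}$. The following hold uniformly in $\theta$ and in small $s$.*

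1. *We have $\mathbb P(d_{\mathcal C}(\zeta)\le t)\le Ct^2$. The function $\Psi$ and its $\theta$-derivatives up to order two are continuous in $(\theta,s)$, including at $s=0$.*
2. *There is a smooth $K_q$-invariant $N_\tau$, equal to $N$ where $d_{\mathcal C}\ge\tau$, with $|\nabla N_\tau|\le C$ and $|\nabla^2N_\tau|\le C/\tau$.*
3. *Let $\tilde F$ and $\tilde\Psi$ denote $F$ and $\frac1n\sum_i\psi$ with $N_\tau$ in place of $N$. Almost surely, $\tilde\Psi\to\Psi$ in $C^2$ with respect to $\theta$, and for all large $n$ we have $\|\nabla F-\nabla\tilde F\|\le C/n$ almost everywhere on the core.*

Since $N_\tau$ is invariant, $\tilde F$ does not depend on the chart.

**Lemma 3.** *The matrix $\partial_w^2Q$ is positive definite, and $Q(\xi,\cdot)$ has a unique minimizer $w(\xi)$, with $|w(\xi)|\le C$. Hence $h$ is $C^2$ on $P$. There are finitely many bounded centered functions $g_i$ such that reweighting the law of $Z$ by $1+\sum t_ig_i$ makes it nondegenerate for almost every small $t$.*

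Write the critical orbits as $P_0=\{p\},P_1,\dots,P_I$, with integers $a_j,\ell_j$. Fix disjoint open neighborhoods $\mathcal U_j$ of them.

**Theorem 1.** *Under Assumption 1 there are $s_0>0$ and an almost surely finite $n_0$, neither depending on $\sigma_0$, such that for all $0<s\le s_0$, $n\ge n_0$ and $j\ge1$,*
$$\frac{\Pi(\mathcal U_j)}{\Pi(\mathcal U_0)}\ \ge\ c\,\frac{s^{a_j}}{(s+1/n)^{\ell_j}} .$$
*If $h$ is Morse on $P_j$, then also*
$$\frac{\Pi(\mathcal U_j)}{\Pi(\mathcal U_0)}\ \le\ C\,\frac{s^{a_j}}{(s+1/n)^{\ell_j}}+Ce^{-cn}.$$
*The probability outside $\mathcal U_0\cup\dots\cup\mathcal U_I$ is at most $Ce^{-cn}$.*

*Proof.* Take a small ball about $p$ inside $\mathcal U_0$, and a tube inside each other $\mathcal U_j$. We treat four regions.

*The ball.* As $s\to0$, $F$ tends to $\varphi\circ f$ uniformly on $\mathcal M$ and in $C^2$ on the ball, uniformly in the data. The limit has a nondegenerate global minimum at $p$. Thus $\bar x\to p$ and $\|\nabla F(x)\|\asymp\rho(x,\bar x)$ on the ball. Its $W$-mass is therefore $\asymp n^{-d}$.

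*Outside the ball and the tubes.* At a noncritical point $x_0$, some unit vector $e$ satisfies $\langle e,v\rangle\ge 2c$ for all $v\in V_{x_0}$. Limits of minimal geodesics are minimal. So, extending $e$ continuously, $\langle e,\exp_x^{-1}x_i\rangle\ge c$ for almost every $x$ near $x_0$ when $s$ is small. Now $-\nabla F$ is an average of the vectors $\exp_x^{-1}x_i$ with weights $\varphi'\ge c$. Compactness gives $\|\nabla F\|\ge c$, so this region has mass at most $Ce^{-cn}$.

*A tube outside its core.* Put $u'=u-sU$. By homogeneity,
$$\langle\nabla N(u'),u\rangle=N(u')+O(s)\ge c|u|-Cs .$$
For $|u|\ge Rs$, the derivative of $f(t_{-sz}x)$ in the direction $u/|u|$ is therefore at most $-c+C/R+\eta+Cs$. Choose $\eta$ small, then $R$ large and greater than $1+\sup|w(\xi)|$, then $s_0$ small. This derivative is then at most $-c/2$ for every observation, and the mass is again at most $Ce^{-cn}$.

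*A core.* By Lemma 2, replacing $F$ by $\tilde F$ changes the mass by a bounded factor. By (4), the differential of $\tilde F$ in the coordinates $(\xi;u,b)$ is $(s\Gamma_1;\Gamma_2)$, where
$$\Gamma_1=\partial_\xi\tilde\Psi,\qquad\Gamma_2=\Big(\partial_w\tilde\Psi,\ \ \varphi'\big(f(q)+\tfrac12|b|^2\big)\,b+s\,\partial_b\tilde\Psi\Big).$$
As $n\to\infty$ and $s\to0$ jointly, $\Gamma$ converges in $C^1$ to the map $\Gamma^0$ obtained by putting $\tilde\Psi=\Psi$ and $s=0$.

For each $\xi$, the only zero of $\Gamma_2^0$ in $y=(w,b)$ is $(w(\xi),0)$. Its Jacobian there is block triangular, with invertible diagonal blocks $-\beta\,\partial_w^2Q$ and $\beta\,\mathrm{Id}$. By the implicit function theorem and compactness, for large $n$ and small $s$ the map $\Gamma_2(\xi,\cdot)$ has a unique zero $y(\xi)$. Moreover $y(\xi)\to(w(\xi),0)$ in $C^1$, and $|\Gamma_2|\asymp|y-y(\xi)|$ throughout the core.

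Put $g(\xi)=\Gamma_1(\xi,y(\xi))$. By (3), $g\to-\beta\,dh$ in $C^1$. Since $|\Gamma_1-g|\le C|y-y(\xi)|$, we obtain
$$\|\nabla\tilde F\|\asymp s|g(\xi)|+|y-y(\xi)| .$$
The volume element is $\asymp s^a\,d\xi\,dy$. Integrating over $y$ gives
$$c\,s^an^{\ell-d}\int_Pe^{-Cns|g|}\ \le\ W(\text{core})\ \le\ C\,s^an^{\ell-d}\int_Pe^{-cns|g|}.$$

The form $sg$ is the differential of $\xi\mapsto\tilde F(\xi,y(\xi))$, a function defined on the whole compact manifold $P$. Hence $g$ vanishes somewhere. As $g$ is uniformly Lipschitz, the left integral is at least $c(1+ns)^{-\ell}$.

If $h$ is Morse, then $g$ has a bounded number of zeros, and $|g|$ is at least $c$ times the distance to them. The right integral is then at most $C(1+ns)^{-\ell}$. Dividing by $W(\mathcal U_0)\asymp n^{-d}$ completes the proof. ∎

We next identify the limit. Let $J(q)$ be the Hessian determinant of the function minimized in (1), restricted to $\operatorname{span}S_q$ and evaluated at its minimizer. In a chart, $J=\det\partial_w^2Q(\xi,w(\xi))$.

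**Theorem 2.** *Let the law of $Z$ be nondegenerate, and fix a sufficiently small $s$. As $n\to\infty$, $\Pi$ converges weakly, in probability, to a finitely supported law $\Pi_s$ that does not depend on $\sigma_0$. One atom is the minimizer $m_s$ of $\mathbb EF$. There is one further atom $x_{q,s}$ for each critical point $q$ of $h$ on each $P_j$, $j\ge1$. As $s\to0$, we have $x_{q,s}\to q$ and*
$$\frac{\Pi_s\{x_{q,s}\}}{\Pi_s\{m_s\}}\ \sim\ \left(\frac{\varphi'(0)}{\varphi'(f(q))}\right)^{d}\frac{s^{a_j-\ell_j}}{J(q)\,|\det\nabla^2h(q)|}.\tag{5}$$

*Proof.* The zeros of $\Gamma^0$ correspond to the critical points of $h$. Use a chart that is orthonormal at such a point $q$. Taking a Schur complement gives
$$|\det D\Gamma^0|=\beta^dJ(q)\,|\det\nabla^2h(q)|\ne0 .$$
For small $s$, the critical points of $\mathbb EF$ in the core are therefore nondegenerate perturbations $x_{q,s}$ of these zeros. Passing from $D\Gamma$ to the Hessian multiplies $\ell$ rows by $s$ and $a$ columns by $1/s$. Hence
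$$|\det\nabla^2\mathbb EF(x_{q,s})|\sim s^{\ell-a}\beta^dJ(q)\,|\det\nabla^2h(q)|,\qquad\det\nabla^2\mathbb EF(m_s)\to\varphi'(0)^d .$$
It remains to show that the limiting weights are proportional to the reciprocals of these determinants. From here on $s$ is fixed, and constants may depend on it.

By Lemma 2, for large $n$ the critical points of $\tilde F$ in the core consist of exactly one point $\hat\theta$ near each $x_{q,s}$, converging to it. Deleting the $i$th summand of $\tilde\Psi$ changes $\Gamma$ by $O(1/n)$ uniformly and by $O(n^{-1/3})$ in $C^1$. So for large $n$ the resulting map has a unique zero $\hat\theta_i$ in a fixed small neighborhood of $x_{q,s}$, and $|\hat\theta_i-\hat\theta|\le C/n$. Set $\hat\theta_i=x_{q,s}$ whenever there is no such unique zero.

Then $\hat\theta_i$ is independent of $Z_i$. By Lemma 2, for any fixed $C'$,
$$\mathbb P\Big(\min_i d_{\mathcal C}\big(\zeta(\hat\theta_i,s,Z_i)\big)\le C'\tau\Big)=O(n\tau^2)\to0 .$$
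With probability tending to one, therefore, $F=\tilde F$ on the $\tau$-ball about $\hat\theta$. On that ball the Hessian converges uniformly to $\nabla^2\mathbb EF(x_{q,s})$. Since $\tau/\sigma\to\infty$, rescaling by $\sigma$ shows that the ball has mass
$$(1+o(1))\,\frac{\sigma^d\int_{\mathbb R^d}e^{-|v|}\,dv}{|\det\nabla^2\mathbb EF(x_{q,s})|}.$$
The same formula holds at $m_s$, where the summands are smooth. Away from these balls $\|\nabla F\|\ge c\tau-C/n$, so the remaining mass is $o(\sigma^d)$. ∎

**Remark 1.** Hessian weights are familiar from Laplace's method (Hwang, 1980). What is particular here is their size. The Hessian is of order $1/s$ in the $a$ directions spanned by minimal geodesics, but only of order $s$ along the orbit. None of the extra atoms is a local minimum, because $-\beta\,\partial_w^2Q$ is negative definite. KNG can thus fail even though $\mathbb EF$ has a single local minimum.

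Define $\nu(\mathcal M)=\max_{j\ge1}(\ell_j-a_j)$. By Theorem 1, for $n\ge n_0$ and $1/n\le s\le s_0$,
$$\Pi(\mathcal U_0)\le\frac1{1+c\,s^{-\nu}} .$$
For nondegenerate laws, the reverse inequality holds with $C$ in place of $c$. The sign of $\nu$ therefore decides whether concentration helps or harms.

**Theorem 3.** *Let $\mathcal M$ be irreducible. Then $\nu<0$ if and only if $\mathcal M$ is a sphere, and $\nu=0$ if and only if $\mathcal M$ is one of*
$$\mathbb CP^2,\qquad\mathbb HP^2,\qquad\mathbb OP^2,\qquad SU(3)/SO(3),\qquad Sp(2)/U(2).$$
*On every other such space, and for every law in Assumption 1, $\Pi(\mathcal U_0)\le Cs^\nu\le Cs$ whenever $n\ge n_0$ and $1/n\le s\le s_0$.*

*Proof.* Let $q=\exp_pH_0$. By (G4), $V_q$ contains a round $m_\delta$-sphere centered at $0$, so $q$ is critical. At $H_0$, every positive root other than $\delta$ takes the value $0$ or $\pi/2$. By (G1), $V_q$ is a $K_q$-orbit of dimension $\dim KH_0-\dim Kq=m_\delta$. The sphere is therefore a component of $V_q$.

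Let $T$ be a maximal flat torus through $p$ and $q$. Distinct $v,v'\in V_q\cap T_qT$ differ by a period of $T$, which has length at least twice the injectivity radius. Thus $|v-v'|\ge2|v|$, which forces $v'=-v$. By (G2) every component of $V_q$ meets $T_qT$, so the sphere is the only component. For this orbit,
$$a=m_\delta+1,\qquad\ell=\sum_{\alpha(H_0)=\pi/2}m_\alpha .$$

In rank one this orbit is the whole cut locus, so there is no other to consider. On spheres, $(a,\ell)=(d,0)$. On projective $m$-space over an algebra of real dimension $e\in\{2,4,8\}$, we have $(a,\ell)=(e,e(m-1))$, and so $\nu=e(m-2)$.

In rank at least two, we read two facts from the classification (Helgason, 1978, Ch. X). First, $m_\alpha\ge m_\delta$ for every root. Second, at least two roots satisfy $\alpha(H_0)=\pi/2$, and there are exactly two only in types $A_2$ and $C_2$. Hence $\ell\ge2m_\delta\ge a$. Equality holds only in those two types with all multiplicities one, that is, for $SU(3)/SO(3)$ and $Sp(2)/U(2)$.

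For these two spaces we check the other orbits. The cut locus corresponds to the edge $\delta=\pi$ of the alcove, on which $f=\frac12|H|^2$. At an interior point of the edge other than $H_0$, $f$ has a positive directional derivative, so the point is not critical. At an endpoint other than $H_0$, all roots take values in $\pi\mathbb Z$, so $\ell=0$. Thus $\nu=0$. ∎

## 4 Examples

### 4.1 Spheres

On $S^d$ the only competing orbit is the antipode, and nondegeneracy is automatic. Its odds are $\asymp s^d$, up to an exponentially small term. They are small for concentrated data, but they do not vanish as $n\to\infty$. By Theorem 3, good performance on a sphere says little about other spaces.

### 4.2 Complex Grassmannians

For $r$-planes in $\mathbb C^k$ with $2r\le k$, the function $2f$ is the sum of the squared principal angles to $p$. A plane is critical exactly when each angle is $0$ or $\pi/2$. With $j$ right angles, $V_q\cong\frac\pi2U(j)$ and the orbit is $\mathrm{Gr}_j(\mathbb C^r)\times\mathrm{Gr}_j(\mathbb C^{k-r})$. Therefore
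$$a_j=2j^2,\qquad\ell_j=2j(k-2j),\qquad\ell_j-a_j=2j(k-3j).$$
Let $k\ge4$, take a nondegenerate law, and send $n\to\infty$ and then $s\to0$. The released plane has exactly $j$ directions orthogonal to the true mean, where $j$ is an element of $\{1,\dots,r\}$ nearest to $k/6$.

### 4.3 Kendall's 2D shape space

The shapes of $k$ planar landmarks form $\mathbb CP^m$, with $m=k-2$ and $\cos\rho(x,y)=|x^*y|$ (Kendall, 1984). The competing orbit consists of all shapes at the maximal distance $\pi/2$ from $p$. It has $a=2$ and $\ell=2k-6$, so its odds are at least a constant times
$$\frac{s^2}{(s+1/n)^{2k-6}},$$
and this is generically sharp. Triangles behave like the sphere, and quadrilaterals are borderline. For $k\ge5$, the failure probability tends to one throughout the range $n^{-(k-3)}\ll s\ll1$.

Identifying $T_p\mathcal M$ with $p^\perp$, we find
$$h(q)=\frac\pi2\min_{y\in\mathbb C}\mathbb E\,|q^*Z-y| .$$
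This is a multiple of the mean absolute deviation of the projection of $Z$ on $q$. Its critical points are robust principal directions, in the spirit of projection pursuit (Li and Chen, 1985). KNG thus releases a mode of variation of the shapes as though it were a shape.

For a concrete case, let $Z=\Sigma^{1/2}Y$, where $Y$ is unitarily invariant and $\Sigma$ has distinct eigenvalues $\lambda_1,\dots,\lambda_m$. Then $h(q)\propto(q^*\Sigma q)^{1/2}$ is Morse, and its critical points are the principal components. At the $j$th one, $J\propto1/\lambda_j$. The Hessian of $h$ there has eigenvalues proportional to $(\lambda_i-\lambda_j)/\sqrt{\lambda_j}$ for $i\ne j$, each twice. By (5), for $k\ge5$, as $n\to\infty$ and then $s\to0$, **KNG releases the $j$th principal component with probability proportional to**
$$\frac{\lambda_j^{\,k-2}}{\prod_{i\ne j}(\lambda_j-\lambda_i)^2}.$$

The last result shows that the failure is not merely asymptotic. It assumes no sampling model. Put $\omega(t)=2t\cot2t$.

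**Theorem 4.** *Let $\varphi(t)=t$, $m\ge2$ and $d=2m$. Suppose $n\ge2$ shapes lie within $r\le\pi/12$ of their Fréchet mean $\bar x$, and have pairwise distances at least $r_0>0$. Put $\bar\omega=\frac12(\omega(r)+\omega(3r))$ and $t=r_0/(4n^2\sqrt m)$. Then for every $\sigma>0$,*
$$\Pi\{x:\rho(x,\bar x)\le2r\}\ \le\ \frac{2\,d!\,(\sigma/\bar\omega)^d}{m\,\sin^2t\,\cos^{d-2}(2r+t)}\,\exp\left(\frac{\pi r/2+2\pi/n}{\sigma}\right).$$

The proof is in the Supplemental material. The corpus callosum data have $n=409$ and $k=50$. Take $\sigma=4r(2-\omega(2r))/n$, which is the calibration of Soto et al. for $\epsilon=1$, and take $r_0=10^{-3}$. The bound is below $10^{-5}$ for $r=0.2$ and below $10^{-40}$ for $r=0.1$, although the nominal error $d\sigma$ is less than $1.2r$ in both cases.

These values of $r$ and $r_0$ are illustrative, as we have not analyzed that dataset. For any data meeting them, a sampler that regularly returns shapes within $2r$ of the mean is far in total variation from unrestricted KNG.

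## 5 Conclusions and future work

The restriction to a ball in the utility theorem of Soto et al. (2022) is essential, and our results do not contradict that theorem. Without the restriction, the outcome is governed by a comparison between two dimensions at the cut locus. On almost every irreducible compact simply connected symmetric space, the mean loses this comparison. In practice the ball should be public or privately estimated, and the sampler should enforce it.

Our smoothing argument needs a cut locus of codimension at least two. It does not cover real Grassmannians or rotation groups, where the gradient jumps across hypersurfaces. We also leave open how long a chain started at the mean takes to reach the cut locus.

# Supplemental material

## A Proof of Lemma 1

The set $V_q$ is normal to $Kq$, because $f$ is constant on that orbit. By the uniqueness in (G1), $K_q$ acts transitively on $S_q$, and hence on $V_q$. Averaging over $K_q$ is a linear map that is constant on $V_q$, and so on its convex hull, which contains $0$. Thus for $0\ne u\in A$, the function $v\mapsto\langle v,u\rangle$ has mean zero on $V_q$ and does not vanish identically. This gives $N(u)>0$, and so $N(u)\ge c|u|$.

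Let $e$ be a small normal vector. Curvature is nonnegative, so Toponogov's hinge theorem gives $\rho(p,\exp_qe)\le|v-e|$ for every $v\in V_q$. By (G2), $e$ is tangent to a maximal flat torus $T$ through $p$ and $q$, which we may take in a fixed $K_q$-class. By (G1),
$$\rho(p,\exp_qe)=\min\{|v-e|:v\in T_qT,\ \exp_qv=p\}.$$
These $v$ form a discrete set. For uniformly small $e$ the minimum is attained at a shortest one, which lies in $V_q$. Hence $f(\exp_qe)=\frac12\min_{v\in V_q}|v-e|^2$, which is (2).

At a small $(u,b)\ne0$, the derivative of (2) in the direction $(-u,b)$ is $N(u)-|u|^2+|b|^2>0$. So critical orbits are isolated, as is $p$. The critical set is closed, and therefore contains finitely many orbits.

Let $\mathcal C$ be the closure of the set where $N$ is not differentiable. By (2) and (G3), the cut locus near $Kq$ is $\{u\in\mathcal C\}$. The distance to it is therefore $\asymp d_{\mathcal C}(u)$, and (G3) gives the bounds on dimension and volume. Off the cut locus $f$ is analytic.

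At a point of the orbit of $\exp_pH$ off the cut locus, put $\varepsilon_H=\pi-\max_\alpha\alpha(H)$. Prolonging the geodesic reaches the cut locus within distance $C\varepsilon_H$. The Hessian of $f$ has eigenvalues $1$ and $\alpha(H)\cot\alpha(H)$, which are $O(1/\varepsilon_H)$. The singular values of $d\exp_p$ are $1$ and $\sin\alpha(H)/\alpha(H)\ge c\varepsilon_H$. Differentiating the inverse map three times gives $|\nabla^3f|\le C\varepsilon_H^{-5}$. By (2) these bounds pass to $N$ near $0$, and by homogeneity to bounded sets. ∎

## B Proof of Lemma 2

On the unit ball, $z\mapsto U$ is within $O(\eta+s)$ of $L_\xi$ in $C^1$. Adjoin the orthogonal projection of $z$ onto $\ker L_\xi$. The resulting map is $C^1$-close to a linear isometry, so it is uniformly bi-Lipschitz. Hence $\zeta$ has a uniformly bounded density and bounded support. Lemma 1 gives $\mathbb P(d_{\mathcal C}(\zeta)\le t)\le Ct^2$.

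Let $N^\tau$ be the convolution of $N$ with a radial mollifier of radius $\tau$. Let $\chi$ be the indicator of $\{d_{\mathcal C}\le3\tau/4\}$, mollified at radius $\tau/4$. Set $N_\tau=N+\chi(N^\tau-N)$. This function is smooth and invariant, and it equals $N$ where $d_{\mathcal C}\ge\tau$. Since $N$ is Lipschitz, Lemma 1 and the product rule give
$$|\nabla N_\tau|\le C,\qquad|\nabla^2N_\tau|\le\frac C{\max(\tau,d_{\mathcal C})},\qquad|\nabla^3N_\tau|\le C\tau^{-5}.$$

Let $X_\tau$ be a $\theta$-derivative of order at most two of the smoothed $\psi$. Let $X$ be the corresponding derivative of $\psi$, defined off $\mathcal C$. Then
$$|X_\tau|\le Cn^{2/3},\qquad\mathbb EX_\tau^2\le C\log n,\qquad\mathbb E|X_\tau-X|\le C\,\mathbb E\big[d_{\mathcal C}^{-1};\,d_{\mathcal C}\le\tau\big]\le C\tau .$$
The continuous functions $\mathbb EX_\tau$ thus converge uniformly. Their limits are the derivatives of $\Psi$, which proves the stated regularity.

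Take a net of mesh $n^{-10}$ in $(\theta,s)$. It has polynomially many points. At each of them, Bernstein's inequality shows that the sample average of $X_\tau$ is within $n^{-1/6}$ of its mean, except with probability $2\exp(-cn^{1/6})$. Also $X_\tau$ is $Cn^{10/3}$-Lipschitz in $(\theta,s)$. The Borel–Cantelli lemma gives uniform $C^2$ convergence.

At a net point, the probability that at least $j$ observations satisfy $d_{\mathcal C}(\zeta)\le2\tau$ is at most $(Cn\tau^2)^j=(Cn^{-1/3})^j$. For a large constant $j$, this is summable over the net and over $n$. So almost surely, for large $n$ and at every $(\theta,s)$, fewer than $j$ observations satisfy $d_{\mathcal C}(\zeta)\le\tau$. Only these contribute to $\nabla F-\nabla\tilde F$. Each contributes $O(1/n)$ uniformly in $s$, because $s\,\partial_u=\partial_w$. ∎

## C Proof of Lemma 3

Since $\mathcal C$ has codimension at least two, its complement is connected, and almost every line in any given direction misses it.

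Suppose $e^\top\partial_w^2Q\,e=0$ for some $e\ne0$. As $N$ is convex, $e^\top\nabla^2N\,e$ vanishes on a set of positive measure. By analyticity it vanishes everywhere off $\mathcal C$. Then $N$ is affine on some line, contradicting $N(u)\ge c|u|$. So $\partial_w^2Q$ is positive definite. The inequalities $Q(\xi,w)\ge c(|w|-1)$ and $Q(\xi,0)\le C$ bound the minimizer, uniformly over laws on the unit ball. The implicit function theorem and the identity $dh=\partial_\xi Q(\xi,w(\xi))$ show that $h$ is $C^2$.

For genericity, fix $(\xi,w)$. We claim that the covectors
$$\mathbb E\big[g(Z)\,d_{\xi,w}N(w-L_\xi Z)\big],\qquad g\text{ bounded and centered},$$
span the cotangent space. Suppose $(\dot\xi,\dot w)$ annihilates them all. Then the derivative of $N(w-L_\xi z)$ in this direction is almost surely constant. By analyticity it is constant wherever $w-L_\xi z\notin\mathcal C$.

Write $\dot\kappa_\xi=X\kappa_\xi$, $w=L_\xi z_0$ and $z=z_0+y$. The derivative equals
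$$\langle\nabla N(-L_\xi y),\ \dot w+L_\xi Xz_0\rangle+\langle\nabla N(-L_\xi y),\ L_\xi Xy\rangle .$$
The two terms are homogeneous in $y$ of degrees zero and one, so the second vanishes. By (3), the support function of $S_{\kappa_\xi q}$ is then invariant under the flow of $X$. This compact set lies on a sphere, so it is the set of extreme points of its convex hull, and is itself invariant. The flow therefore fixes $\kappa_\xi q$, which means $\dot\xi=0$ and $X=0$. Now $\langle\nabla N,\dot w\rangle$ is constant, and $N(u)\ge c|u|$ forces $\dot w=0$. This proves the claim.

By compactness, finitely many functions $g_i$ suffice for all orbits, all charts and all $w$ in a fixed ball containing the minimizers. Let $Q_t$ correspond to the reweighted law. Then $(\xi,w,t)\mapsto dQ_t(\xi,w)$ is a $C^1$ submersion, and its zero set has the same dimension as the space of $t$. Apply Sard's theorem to the projection of this set onto $t$. For almost every small $t$, all critical points of $Q_t$ are nondegenerate. Taking Schur complements, so are those of $h_t$. ∎

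## D Proof of Theorem 4

Normalize the volume of $\mathbb CP^m$ to one, so that a ball of radius $u$ has volume $\sin^du$. The Hessian of $\frac12\rho^2$ has eigenvalues $1$, $\rho\cot\rho$ and $\omega(\rho)$. It is therefore at least $\omega(\rho)$, and its norm is at most $\pi/(2\cos\rho)$.

*Mass near the mean.* The function $\omega$ is decreasing and concave. Integrating along a geodesic from $\bar x$, at distance $u\le2r$ we get
$$\|\nabla F\|\ge\int_0^u\omega(r+v)\,dv\ge\bar\omega u .$$
Since $\sin^du\le u^d$, the ball of radius $2r$ has $W$-mass at most $d!\,(\sigma/\bar\omega)^d$.

*Total mass.* Choose unit representatives $x_i=c_i(\bar x+z_i)$, with $z_i\perp\bar x$ and $c_i\ge\cos r$. In this affine chart $|z_i-z_j|\ge\rho(x_i,x_j)\ge r_0$. For a uniform unit vector $\xi\perp\bar x$ and a fixed nonzero $z\perp\bar x$, the ratio $|\xi^*z|^2/|z|^2$ has the $\mathrm{Beta}(1,m-1)$ law, whose density is less than $m$. By a union bound, with probability at least $\frac12$,
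$$|\xi^*(z_i-z_j)|\ge\frac{r_0}{n\sqrt m}\qquad\text{for all }i\ne j .$$
Fix such a $\xi$, and let $\hat x$ maximize $F$ on the projective line $\Lambda$ through $\bar x$ and $\xi$. We have
$$\tfrac12\big(\rho(\hat x,\bar x)+r\big)^2\ge F(\hat x)\ge F(\xi)\ge\tfrac12\big(\tfrac\pi2-r\big)^2 ,$$
so $\rho(\hat x,\bar x)\ge\frac\pi2-2r$. The triangle inequality now gives, for $i\neq j$,
$$|\hat x^*x_i|+|\hat x^*x_j|\ge\cos r\,\cos2r\,|\xi^*(z_i-z_j)|\ge2nt .$$
After relabeling, $\cos\rho(\hat x,x_i)\ge nt$ for all $i\ge2$.

Write $F=F_1+F_2$, where $F_1$ is the term $i=1$. This term is $\pi/(2n)$-Lipschitz, so maximality gives $\|\nabla_\Lambda F_2(\hat x)\|\le\pi/(2n)$. On the disc of radius $t$ about $\hat x$ in $\Lambda$, we have $\cos\rho(\cdot,x_i)\ge nt/2$ for $i\ge2$. The Hessian of $F_2$ there has norm at most $\pi/(nt)$. As $\Lambda$ is totally geodesic, $\|\nabla_\Lambda F\|\le2\pi/n$ almost everywhere on the disc.

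For a suitable phase $\vartheta$, we have $\exp_x^{-1}x_i=\frac{\rho}{\sin\rho}(e^{\mathrm i\vartheta}x_i-x\cos\rho)$. For $x\in\Lambda$, its component normal to $\Lambda$ has norm at most $\frac\pi2\sin r$. Thus $\|\nabla F\|\le\pi r/2+2\pi/n$ almost everywhere on the disc.

Finally, normalized volume disintegrates into a uniform $\xi$ and the density $m\sin^{d-2}\rho(\cdot,\bar x)$ with respect to normalized area on $\Lambda$. The disc has normalized area $\sin^2t$. Therefore
$$W(\mathcal M)\ge\frac m2\,\sin^2t\,\cos^{d-2}(2r+t)\,\exp\left(-\frac{\pi r/2+2\pi/n}\sigma\right).$$
Dividing the two estimates proves the theorem. ∎
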